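# Weighted-sum complexity of generalized Nash Fairness solutions for Multi-Objective Minimization Problems with integer values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a fixed number $k$ of objectives with values in $\{1,\dots,U\}$, when the feasible set is accessible only by minimizing weighted sums. For two objectives, Nguyen, Baiou, Nguyen and Vo showed that an extreme $\rho$-Nash Fairness ($\rho$-NF) solution can be found in at most as many iterations as there are Pareto-optimal solutions. They asked for an effective bound and for an extension to more objectives. We define extreme solutions for every $k$ by comparison with the $\rho$-NF vertices of the convex Pareto frontier, which gives their notion when $k=2$. For fixed $\rho$, we prove that finding such a solution takes $\Theta(U^{k(k-1)/(k+1)})$ weighted sums in the worst case, with or without randomization. We then consider finding an arbitrary exact $\rho$-NF solution. For three objectives, its deterministic complexity is $\Theta(U^{3/8})$, against $\Theta(U^{3/2})$ for an extreme solution. For $k\ge4$, it lies between $\Omega(U^{3/8})$ and $O((U\log U)^{2-4/k})$. All bounds count weighted sums only.

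**KEYWORDS** Multi-Objective Optimization, Proportional Fairness, Weighted Sum Method, Oracle Complexity, Lattice Polytopes

## 1 | INTRODUCTION

This paper deals with *Multi-Objective Minimization* (MOM), in which $k$ positive objectives are minimized over a finite set. A typical example is the choice of a path according to its cost, duration and emissions. The Pareto set is often too large to be inspected, so a decision-maker needs a selection rule that can be computed with a single-objective solver.

For two objectives, Nguyen, Baiou, Nguyen and Vo [14] derived such a rule from proportional fairness [9]. A solution is $\rho$-NF if no switch to another solution makes the $\rho$-weighted sum of the relative changes negative. Their main algorithmic result [14, Lemma 8 and Theorem 9] is that a Newton-type sequence of weighted sums reaches the $\rho$-NF solution with the smallest first objective. The number of iterations is at most the size of the Pareto set. They leave open an effective iteration bound and a computable notion of extreme solution for $k\ge3$. The related work [13] also concerns two objectives.

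For more objectives, Cookson et al. [4] study proportional fairness for lotteries over harmful alternatives and relate it to critical points of the product of the costs. Approximation schemes for minimizing such products are given in [6], [10], [11]. However, a solution with a nearly minimal product need not be $\rho$-NF.

We consider exact solutions for integer values in $\{1,\dots,U\}$, where the Pareto set can have order $U^{k-1}$ elements. For fixed $k$ and $\rho$, we obtain the following worst-case numbers of weighted sums.

| Objectives | Extreme $\rho$-NF solution (deterministic or randomized) | Any $\rho$-NF solution (deterministic) |
|---|---|---|
| $k=2$ | $\Theta(U^{2/3})$ | $O(\log U)$, by bisection |
| $k=3$ | $\Theta(U^{3/2})$ | $\Theta(U^{3/8})$ |
| $k\ge4$ | $\Theta(U^{k(k-1)/(k+1)})$ | $\Omega(U^{3/8})$ and $O((U\log U)^{2-4/k})$ |

In particular, for $k\ge3$, no rule selecting a $\rho$-NF solution can be computed deterministically with a number of weighted sums polynomial in $\log U$.

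Several ingredients come from earlier work. The upper bound for extreme solutions combines standard polytope probing (see [5]) with the face bounds of Andrews [1] and Bárány and Larman [2]. Our use of the flatness theorem is in the spirit of [2]. The algorithms of Section 4 adapt two methods for approximate stationary points of smooth functions: the cut-and-flow method of Bubeck and Mikulincer [3], and their parallel trap as improved by Hollender and Zampetakis [7]. The hidden path in Section 5 follows an idea of Vavasis [15].

Our contribution consists of the two lower bounds and the optimal algorithm for three objectives. These require knowing how slowly the product of the objectives can decrease along a sequence of integer vectors, each improving on the previous one. Lemmas 4 and 5 construct slow sequences, and Lemma 9 gives a converse for $k=3$.

Section 2 introduces the model. Section 3 treats extreme solutions. Section 4 gives algorithms for an arbitrary $\rho$-NF solution, and Section 5 proves the matching lower bound for $k=3$. The classical results that we use are stated in the Appendix.

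## 2 | GENERALIZED NASH FAIRNESS SOLUTION FOR $k$ OBJECTIVES

### 2.1 | Definition and modeling

Fix $k\ge2$ and $\rho_1,\dots,\rho_k>0$ with sum $1$, and put $d=k-1$. An instance of MOM is a nonempty set $S\subseteq\{1,\dots,U\}^k$ of objective vectors.

The letters $c,C$ denote positive constants that depend only on $k$ and $\rho$ and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$, $|\cdot|$ for the Euclidean norm, and $B(u,r)$ for an open ball. We assume throughout that $U$ is large.

**Definition 1** [$\rho$-NF solution] A vector $z$ *beats* $y$ if $\sum_i\rho_iz_i/y_i<1$. A vector $y\in S$ is a *$\rho$-NF solution* if no $z\in S$ beats it.

For $k=2$, this is the definition of [14] with parameter $\rho_1/\rho_2$.

An algorithm knows $k$, $\rho$ and $U$. In one *call*, it chooses $w\in\mathbb R^k_+\setminus\{0\}$ and receives some minimizer of $w\cdot y$ over $S$. All other computation is free. By a *vertex* we mean a vertex of $\Gamma=\operatorname{conv}(S)+\mathbb R_+^k$.

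**Remark 1** Let $\eta>0$ be small enough in terms of $w$ and $U$. Then $w+(\eta,\eta^2,\dots,\eta^k)$ has a unique minimizer, which is a vertex and is the lexicographically smallest minimizer for $w$. In upper bounds, we may therefore assume that all answers are vertices. In lower bounds, we let the solver break ties in this way, so we may assume that every call has positive weights and a unique minimizer.

Such a solver never reveals a point that is not a vertex. This motivates the next definition.

**Definition 2** [Extreme $\rho$-NF solution] A $\rho$-NF solution $y$ is *$j$-extreme* if $y_j\le z_j$ for every $\rho$-NF vertex $z$.

For $k=2$, this is exactly the notion of [14]. Indeed, Theorems 9 and 12 of [14], applied with a solver that returns vertices, show that the extreme solutions defined there are vertices.

### 2.2 | Characterization by position and height

For $y\in\mathbb R^k_{>0}$, define its *position* and its *height* by
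$$x(y)=\big(\log(y_i/y_k)\big)_{i\le d}\in\mathbb R^d,\qquad \Phi(y)=\sum_i\rho_i\log y_i .$$
For $v\in\mathbb R^d$, we use the convention $v_k=0$. Thus $\log y_i=\Phi(y)+x_i(y)-\rho\cdot x(y)$. Put
$$w(u)=\big(\rho_ie^{\rho\cdot u-u_i}\big)_{i\le k},\qquad D(v)=\log\sum_{i\le k}\rho_ie^{v_i}-\rho\cdot v .$$
Every positive weight vector is a multiple of some $w(u)$, and substitution gives
$$\log\big(w(u)\cdot z\big)=\Phi(z)+D(x(z)-u).\tag{1}$$
A *call at $u$* is a call with weights $w(u)$. Its answer minimizes (1) over $S$, and we denote the minimum by $g(u)$. Taking $u=x(y)$ in (1), we get
$$\log\sum_i\rho_i\frac{z_i}{y_i}=\Phi(z)+D(x(z)-x(y))-\Phi(y).\tag{2}$$
Hence $z$ beats $y$ if and only if the right-hand side of (2) is negative.

We have $D(0)=0$ and $\nabla D(0)=0$. The Hessian of $D$ has the form $\operatorname{diag}(p)-pp^{T}$, with $p_i>0$ and $\sum_{i\le d}p_i<1$. It is therefore positive definite and at most the identity. By Taylor's formula and convexity,
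$$D(v+\xi)\le D(v)+\nabla D(v)\cdot\xi+|\xi|^2/2,\tag{3}$$
$$D(v)\ge c\min(|v|^2,|v|),\qquad |\nabla D(v)|\ge c\min(|v|,1),\tag{4}$$
$$t|v|-D(v)\le Ct^2\qquad(0\le t\le c).\tag{5}$$

**Lemma 1** *Let $y,z\in\{1,\dots,U\}^k$, where $z$ beats $y$, and put $\zeta_i=\log(z_i/y_i)$. Then $\Phi(y)-\Phi(z)$ is at least each of*
$$1-\sum_i\rho_i\frac{z_i}{y_i},\qquad c\min(|\zeta|^2,|\zeta|),\qquad \frac cU|x(z)-x(y)|,\qquad \frac c{U^2}.$$

**Proof** We have
$$\Phi(y)-\Phi(z)=\Big(1-\sum_i\rho_ie^{\zeta_i}\Big)+\sum_i\rho_i\big(e^{\zeta_i}-1-\zeta_i\big).$$
The first term is positive, and the second is at least $c\min(|\zeta|^2,|\zeta|)$. The last two bounds follow from $|\zeta|\ge1/U$ and $|x(z)-x(y)|\le C|\zeta|$. □

A *Newton step* from $y\in S$ makes a call at $x(y)$. If the answer beats $y$, it replaces $y$. Otherwise $y$ is $\rho$-NF. For $k=2$, this is the iteration of [14].

**Lemma 2** *If $v$ lies in an axis-parallel box, possibly degenerate, with sides at most $h$, then some corner $u$ satisfies $g(u)\le g(v)+dh^2$.*

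**Proof** Let $z$ be the answer at $v$, and let $u$ be a random corner with mean $v$. By (3), $\mathbb E\,g(u)\le\Phi(z)+\mathbb E\,D(x(z)-u)\le g(v)+dh^2$. □

## 3 | FINDING EXTREME $\rho$-NF SOLUTIONS

### 3.1 | Algorithm and upper bound

**Algorithm 1**

**Input:** An instance of MOM and an index $j$.
**Output:** A $j$-extreme $\rho$-NF solution.

1. Make any call, and let $T$ consist of its answer.
2. While $\operatorname{conv}(T)+\mathbb R^k_+$ has an unmarked facet inequality $w\cdot y\ge a$ with $|w|=1$, make a call with weights $w$. If the answer violates the inequality, add it to $T$. Otherwise mark the inequality.
3. Among the members of $T$ that no member of $T$ beats, return one with the smallest $j$-th coordinate.

**Theorem 3** *Algorithm 1 returns a $j$-extreme $\rho$-NF solution after $O(U^{k(k-1)/(k+1)})$ calls.*

**Proof** A marked inequality is valid for $\Gamma$ and tight on a $(k-1)$-dimensional subset of $\Gamma$. So every call in Step 2 finds a new vertex or a new facet of $\Gamma$. At the end, $T$ is the vertex set of $\Gamma$.

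Whether $z$ beats $y$ is decided by a positive linear form in $z$. Hence a member of $T$ that is unbeaten in $T$ is $\rho$-NF. A member of least height is unbeaten by Lemma 1, so Step 3 is correct.

A face of $\Gamma$ exposed by $w\ge0$ has the form $F+\operatorname{cone}\{e_i:w_i=0\}$, where $F$ is a face of $\operatorname{conv}(S)$. It has the same affine hull as the face of $\operatorname{conv}(S)+[0,1]^k$ exposed by $w$. This lattice polytope is full-dimensional and has volume at most $U^k$. Theorem A gives the bound. □

### 3.2 | Construction of integer instances

Our hard instances are described by positions and heights, and then rounded to integer vectors. We first determine how precise this rounding can be. Put
$$\Omega=[0,1]^d,\qquad \varepsilon=U^{-k/(k+1)},\qquad\varphi_0=\log U-3,\qquad \alpha(x)=\big(\rho_ie^{-x_i}/\rho_k\big)_{i\le d}.$$
Let $\|\cdot\|$ be the distance to the nearest integer point in the maximum norm. Each $\alpha_i$ is a function of one variable with $|\alpha_i'|\asymp1$ on $[0,1]$. So, for an interval $I\subseteq[0,1]$, an integer $q\ge1$ and $\delta>0$,
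$$\operatorname{meas}\{t\in I:\|q\alpha_i(t)\|<\delta\}\le C\delta\,(|I|+1/q).\tag{6}$$
For constants $A_2\ge A_1\ge1$, define on $\Omega$
$$\sigma_q(x)=\min\Big\{\frac{A_1}{\sqrt{Uq}},\frac{A_2}{U\|q\alpha(x)\|}\Big\},\qquad\sigma(x)=\max\Big\{\varepsilon,\ \max_{q\ge1}\sigma_q(x)\Big\},$$
where $1/0=\infty$. Then
$$\sigma_q(x)>s\iff q<Q_s:=\frac{A_1^2}{Us^2}\ \text{ and }\ \|q\alpha(x)\|<\delta_s:=\frac{A_2}{Us}.\tag{7}$$

**Lemma 4** *The constants $A_1,A_2$ can be chosen so that the following hold.*

*(a) The function $\sigma$ is $\frac12$-Lipschitz, $\sigma\le CU^{-1/2}$, and $\int_\Omega\sigma\le C\varepsilon$.*

*(b) For $x\in\Omega$ and $|\varphi-\varphi_0|\le1$, some $y\in\{1,\dots,U\}^k$ satisfies*
$$|x(y)-x|\le\sigma(x),\qquad \varphi+\sigma(x)^2\le\Phi(y)\le\varphi+3\sigma(x)^2 .$$

**Proof** We begin with (b). Let $s=\sigma(x)$, and let $p$ be the real vector with position $x$ and height $\varphi+2s^2$. Its coordinates lie in $[e^{-5}U,U/2]$, and $\nabla\Phi(p)=(\rho_k/p_k)(\alpha(x),1)$. Consider the parallelepiped of all points $p+\Delta$ with
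$$|\Delta_i|\le\eta Us\quad(i\le d),\qquad |(\alpha(x),1)\cdot\Delta|\le\eta Us^2 .$$
On this set, the position differs from $x$ by $O(\eta s)$, and the height differs from $\Phi(p)$ by $O(\eta s^2)$. For a small constant $\eta$, any integer point of the set is thus as required.

Suppose there is none. By Theorem B, there is a nonzero $(a,q)\in\mathbb Z^d\times\mathbb Z_{\ge0}$ with
$$\eta Us\sum_{i\le d}|a_i-q\alpha_i(x)|+\eta Us^2q\le C .$$
Since $Us\ge U\varepsilon\to\infty$, we have $q\ge1$. Then $s\le C_0/\sqrt{Uq}$ and $s\le C_0/(U\|q\alpha(x)\|)$, with $C_0$ independent of $A_1,A_2$. Choosing $A_1>C_0$ gives $\sigma_q(x)>s$, a contradiction.

For (a), the function $t\mapsto\min\{A_1/\sqrt{Uq},A_2/(Ut)\}$ has Lipschitz constant $A_1^2/(A_2q)$, and $\|q\alpha(x)\|$ is $Cq$-Lipschitz. Hence $\sigma$ is $\frac12$-Lipschitz when $A_2$ is large. The bound on $\sigma$ is immediate. By (6) and (7), for $s\ge\varepsilon$,
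$$\operatorname{meas}\{\sigma>s\}\le CQ_s\delta_s^d\le C(\varepsilon/s)^{k+1}.$$
Integration over $s$ completes the proof. □

For every pair $(x,\varphi)$, fix one vector as in (b). We denote it by $y[x,\varphi]$ and call it the *rounding* of the pair.

**Lemma 5** *Let $\gamma\subseteq\Omega$ be a curve of length $\sigma(x)$ from $x$ to $x'$. If $\varphi,\varphi'\in[\varphi_0-1,\varphi_0+1]$ and $\varphi'\le\varphi-30\int_\gamma\sigma$, then $y[x',\varphi']$ beats $y[x,\varphi]$.*

**Proof** Let $s=\sigma(x)$. On $\gamma$ we have $s/2\le\sigma\le3s/2$. So $\varphi'\le\varphi-15s^2$, and the positions of the two roundings differ by at most $7s/2$. By (3), the right-hand side of (2) is at most $(-15+\frac{27}4+\frac{49}8)s^2<0$. □

The next lemma shows that a solution surrounded by others of similar height is returned only by nearby calls.

**Lemma 6** *For every $M>0$ there is $K$ such that the following holds for $0<b\le1/K$. Let $p\in S$. Suppose that for each $e\in\{\pm e_1,\dots,\pm e_d\}$, some $z\in S$ satisfies*
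$$|x(z)-x(p)-be|\le\frac b{2d},\qquad\Phi(z)\le\Phi(p)+Mb^2 .$$
*Then $p$ is not the answer at any $u$ with $|u-x(p)|\ge Kb$.*

**Proof** Let $a=\nabla D(x(p)-u)$. By (4), $|a|\ge cKb$. Choose $e$ with $a\cdot e\le-|a|/d$, and take the corresponding $z$. By (3), the value of (1) at $z$ minus its value at $p$ is at most $Mb^2-cKb^2/(2d)+2b^2$. This is negative for large $K$. □

### 3.3 | Lower bound

**Theorem 7** *Every algorithm, possibly randomized, that returns a $j$-extreme $\rho$-NF solution with probability at least $1/2$ on every instance makes $\Omega(U^{k(k-1)/(k+1)})$ calls in the worst case.*

**Proof** We may take $j=1$. We construct an instance in which all $\rho$-NF solutions have a large first objective, and then hide one additional solution in it.

Let $M$ be a large constant. For $x\in\Omega$, put
$$\varphi(x)=\varphi_0+\max_{x_1\le t\le1}\Big(30\int_{x_1}^t\sigma(r,x_2,\dots,x_d)\,dr-M\varepsilon t\Big).$$
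Then $\varphi(x)=\varphi_0+o(1)$ and $\varphi(x)\ge\varphi_0-M\varepsilon x_1$. Along any segment in direction $e_1$, the function $\varphi$ decreases by at least $30\int\sigma$. Let
$$S_0=\{y[x,\varphi(x)]:x\in\Omega\}.$$
By Lemma 5, $y[x,\varphi(x)]$ is beaten in $S_0$ unless $x_1>1-\sigma(x)$. Thus every unbeaten $z\in S_0$ satisfies
$$\log z_1=\Phi(z)+x_1(z)-\rho\cdot x(z)\ge\varphi_0+\rho_k-o(1).\tag{8}$$

Call $x$ *good* if $x_1<1$ and $\varphi(x)=\varphi_0-M\varepsilon x_1$. This means that the mean of $\sigma$ is at most $M\varepsilon/30$ on every segment leaving $x$ in direction $e_1$. In particular, $\sigma(x)\le M\varepsilon/30$. By Theorem C on each line and Lemma 4(a), the points that are not good have measure at most $C/M$.

Put $b=dM\varepsilon$. Let $X$ be the set of $x\in[\rho_k/4,\rho_k/2]^d$ such that $x$ and all $x\pm be_i$ are good. Fix $M$ so large that $X$ fills at least half of this cube. For $x\in X$ and another large constant $M'$, define
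$$p_x=y[x,\varphi(x)-M'\varepsilon^2],\qquad S_x=S_0\cup\{p_x\}.$$

For $z=y[v,\varphi(v)]\in S_0$, Lemma 4(b) gives
$$\Phi(z)\ge\varphi_0-M\varepsilon x_1(z)-M\varepsilon\sigma(v)+\sigma(v)^2\ge\varphi_0-M\varepsilon x_1(z)-M^2\varepsilon^2 .$$
Since $x$ is good, we also have
$$\Phi(p_x)\le\varphi_0-M\varepsilon x_1(p_x)-M'\varepsilon^2+M^2\varepsilon^2 .$$
With $\xi=x(z)-x(p_x)$, inequality (5) yields
$$\Phi(z)+D(\xi)-\Phi(p_x)\ge(M'-2M^2)\varepsilon^2+D(\xi)-M\varepsilon|\xi|\ge(M'-CM^2)\varepsilon^2 .$$
Fix $M'$ so that this is positive. Then $p_x$ is the unique minimizer at its own position, so it is a $\rho$-NF vertex of $S_x$. The logarithm of its first coordinate is at most $\varphi_0+\rho_k/2+o(1)$. By (8), it is the only $1$-extreme solution of $S_x$.

The roundings at the good points $x\pm be_i$ satisfy the hypotheses of Lemma 6 for $p_x$. Indeed, the position errors add up to at most $M\varepsilon/15\le b/(2d)$, and the heights differ by $O(b^2)$. So there is a constant $K'\ge M$ such that a call at $u$ has the same answer on $S_x$ and $S_0$ unless $|u-x|\le K'\varepsilon$.

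Choose a maximal $3K'\varepsilon$-separated subset $X'$ of $X$. It has at least $c\varepsilon^{-d}$ elements, and the vectors $p_x$, $x\in X'$, are distinct. Run a deterministic algorithm on $S_0$ for at most $T$ calls. It behaves identically on $S_x$ for all but at most $T$ points $x\in X'$. It therefore succeeds within $T$ calls on at most $T+1$ of these instances. Averaging over the random choices of a randomized algorithm gives
$$T+1\ge|X'|/2\ge cU^{k(k-1)/(k+1)}.\qquad\square$$

## 4 | ALGORITHMS FOR FINDING ONE $\rho$-NF SOLUTION

Both algorithms of this section maintain a box $R\subset\mathbb R^d$ and a solution $y$ with $x(y)\in R$, called the *pivot*. The first pivot is the answer to any call. The first box is $R_0=[-L,L]^d$, with $L=C\log U$.

Heights of solutions lie in $[0,\log U]$, and their positions lie in $[-\log U,\log U]^d$. By (4), we can thus choose $L$ so that
$$g>\Phi(y)+1\quad\text{on }\partial R_0.\tag{9}$$

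### 4.1 | Any number of objectives

The following result adapts the cut-and-flow method of [3].

**Theorem 8** *A $\rho$-NF solution can be found deterministically with $O((U\log U)^{2-4/k})$ calls if $k\ge3$, and with $O(\log U)$ calls if $k=2$.*

**Proof** We keep $g>\Phi(y)$ on $\partial R$. Let $z$ be the answer at some $u\in R$ with $g(u)\le\Phi(y)$. By convexity of $D$, we have $g\le g(u)$ on the segment $[u,x(z)]$. So $x(z)\in R$, and since $\Phi(z)\le g(u)$, the vector $z$ may replace the pivot. This applies in particular to Newton steps.

Let $\ell\ge1/U$ be the longest side of $R$, and define $h$ by $hU=(\ell U)^{(d-1)/(d+1)}$. Bisect this side by a hyperplane, and make calls on a grid of mesh at most $h$ covering the cut. If the least value of $g$ on the grid is at most $\Phi(y)$, take the corresponding answer as pivot. Lemma 2 now gives $g\ge\Phi(y)-dh^2$ on the cut.

By Lemma 1, $O(h^2U^2)$ Newton steps either find a $\rho$-NF solution or lower the height by more than $dh^2$. In the second case, keep the half of $R$ containing $x(y)$. This round preserves the invariant and uses
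$$O\big((\ell/h)^{d-1}+h^2U^2\big)=O\big((\ell U)^{2-4/k}\big)$$
calls. The side $\ell$ is halved every $d$ rounds, so these costs sum to the stated bounds.

Once $\ell<1/U$, make Newton steps until they stop. For every $z\in S$ with $x(z)\in R$, we have $g(x(y))\le\Phi(z)+C/U^2$. After the first step, the height can thus drop by only $C/U^2$, and $O(1)$ steps remain by Lemma 1. □

### 4.2 | Three objectives

Let $k=3$. We use the parallel trap of [3], [7], with the Euclidean distance replaced by a distance that reflects the integrality of the objectives.

Put $\beta=U^{-3/4}\log^3U$. A *leg* is a segment of $\mathbb R^2$ with a price, of one of two kinds:

- any segment, priced at $\beta$ times its length;
- a segment $[x(y),x(z)]$, where $y,z\in\{1,\dots,U\}^3$ and $z$ beats $y$, priced at $\Phi(y)-\Phi(z)$.

A *route* is a finite concatenation of legs, each used in either direction. The price of a leg is spread uniformly along it. Let $m(u,v)$ be the least price of a route from $u$ to $v$. Then $m$ satisfies the triangle inequality, and $m(u,v)\le\beta|u-v|$. It does not depend on $S$. It can be evaluated without calls, as a shortest path distance on $O(U^3)$ nodes.

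By (5), we can fix $\omega=C\beta^2$ such that $\beta|\xi|-D(\xi)\le\omega$ for all $\xi$. For the current pivot $y$ and a parameter $\theta$, put
$$G(v)=g(v)+\theta\,m(x(y),v)-\Phi(y).$$
With small constants $c_1,c_2$ to be chosen later, let
$$h(\ell)=c_1U^{-3/8}\max(\ell^{13/20},\ell^{5/4}),\qquad\tau(\ell)=c_2\min(\ell^{1/20},\ell^{-1/2}).$$

**Algorithm 2**

**Input:** An instance of MOM with $k=3$.
**Output:** A $\rho$-NF solution.

1. Set $R=R_0$ and $\theta=0$, and let $y$ be the answer to any call.
2. While the longest side $\ell$ of $R$ is at least $U^{-9/16}$:
   - (a) Take the two segments that cut $R$ into thirds, perpendicularly to that side. On each, make calls at $O(1+\ell/h(\ell))$ points with gaps at most $h(\ell)$, endpoints included.
   - (b) While one of these points $u$ has $G(u)<-\omega$, replace $y$ by the stored answer at $u$.
   - (c) Cut $R$ along the segment farther from $x(y)$, keep the part containing $x(y)$, and add $\tau(\ell)$ to $\theta$.
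3. Make Newton steps from $y$ until they stop, and return the result.

The analysis rests on a lower bound for $m$. Lemma 1 gives only a price of $c/U$ per unit length. We show that the price over a unit distance is at least $cU^{-3/4}$. The proof separates resonant from non-resonant regions, an idea familiar from Nekhoroshev's stability theory [12].

**Lemma 9** *Let $|u|\le5L$ and $U^{-2/3}\le\delta\le1$. If a route passes through $u$ and through a point at distance $\delta$ from $u$, then its price inside $B(u,\delta)$ is at least $c\,\delta^{5/4}(1+|u|)^2U^{-3/4}$.*

**Proof** Let $\gamma$ be an arc of the route from $u$ to the first point at distance $\delta$. Put
$$\kappa=c_0\,\delta^{1/4}(1+|u|)^2U^{-3/4}.$$
We show that $\gamma$ has price at least $c\kappa\delta$. The small constants $c_0$ and $\eta$ are fixed in Steps 3 and 5, and until then the other constants do not depend on them. The hypotheses imply
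$$\kappa\le\beta,\qquad \kappa^2U=o(1),\qquad\kappa+\kappa^3U^2=o(\delta).$$

*Step 1: rescaling.* Recall that $u_3=0$. Put $N_i=\lfloor\max_je^{u_j-u_i}\rfloor$ and $N=N_1N_2N_3$. Then $N\ge\frac12e^{\max_i|u_i|}\ge c(1+|u|)^8$, and so
$$\kappa^4U^3\le Cc_0^4N.\tag{10}$$
Multiply objective $i$ by $N_i$, keeping the value of $\kappa$. This translates positions and heights, and it preserves the relation "beats" and all prices. Afterwards $|u|\le1$, and all objective vectors lie in $\Lambda=N_1\mathbb Z\times N_2\mathbb Z\times N_3\mathbb Z$. Those with position in $B(u,2)$ have comparable coordinates. These coordinates are at most $CU$, because some $N_i$ equals $1$.

Let $\hat w(v)=w(v)/|w(v)|$. On $B(u,2)$, we have
$$|\hat w(v)\times\hat w(v')|\asymp|\hat w(v)-\hat w(v')|\asymp|v-v'|.$$

*Step 2: cheap legs.* Call a leg used by $\gamma$ *cheap* if its price is less than $\eta\kappa$ times its length. As $\kappa\le\beta$, a cheap leg comes from a pair $y,z$. We call $\Delta=z-y\in\Lambda$ its *vector*.

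In the notation of Lemma 1, its price is at most $C\eta\kappa|\zeta|$. The second bound of that lemma gives $|\zeta|\le C\eta\kappa$. Thus the leg has length at most $C\eta\kappa$, and $|\Delta|\asymp|\zeta||y|$. The first bound gives $0<-\sum_i\rho_i\Delta_i/y_i\le C\eta\kappa|\zeta|$. The vector $(\rho_i/y_i)_i$ is parallel to $\hat w(x(y))$ and has norm $\asymp1/|y|$. Hence, for a constant $C_1$ and every point $v$ of the leg,
$$|\Delta|\le r:=C_1\kappa U,\qquad|\hat w(v)\cdot\Delta|\le C\eta\kappa|\Delta|.\tag{11}$$

*Step 3: resonant points lie in well-separated discs.* Call $v\in\gamma$ *resonant* for a plane $\Pi$ if two cheap legs meeting the closed disc of radius $\kappa$ about $v$ have vectors $\Delta,\Delta'$ that span $\Pi$. Only finitely many planes occur. For each of them, let $\nu_\Pi$ be a unit normal. Let $\mu_\Pi\in[1,r^2]$ be the least norm of the cross product of two vectors of $\Lambda$ that span $\Pi$ and have norm at most $r$.

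We have $\hat w\times(\Delta\times\Delta')=(\hat w\cdot\Delta')\Delta-(\hat w\cdot\Delta)\Delta'$. By (11), every point $v$ resonant for $\Pi$ therefore satisfies
$$|\hat w(v)\times\nu_\Pi|\le C\kappa r^2/\mu_\Pi .$$
Fix one such point $v_\Pi$. All the others are within distance $a_\Pi:=C_2\kappa r^2/\mu_\Pi$ of it, for a constant $C_2\ge1$. Note that $\kappa\le a_\Pi=o(\delta)$.

Let $\Pi\ne\Pi'$, with $\mu_\Pi\le\mu_{\Pi'}$. Choose $\Delta''\in\Lambda\cap\Pi'$ outside $\Pi$, with $|\Delta''|\le r$. Its determinant with the pair defining $\mu_\Pi$ is a nonzero multiple of $N$, so
$$N\le\mu_\Pi|\nu_\Pi\cdot\Delta''|\le\mu_\Pi\,r\,|\nu_\Pi\times\nu_{\Pi'}|.$$
The sine of the angle between lines satisfies the triangle inequality. Using (10), we obtain
$$|v_\Pi-v_{\Pi'}|\ge\frac{cN}{r\mu_\Pi}-Ca_\Pi\ge\Big(\frac{c}{c_0^4}-C\Big)a_\Pi .$$
Fix $c_0$ so small that this exceeds $20a_\Pi$. Then the discs $B(v_\Pi,10a_\Pi)$ are pairwise disjoint.

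*Step 4: there are many non-resonant points.* Let $T$ be a maximal set of non-resonant points of $\gamma$ with mutual distances at least $2\kappa$. The arc $\gamma$ contains $v_\Pi$ and has diameter at least $\delta>20a_\Pi$. It thus has points at every distance from $v_\Pi$ in $(a_\Pi,8a_\Pi)$. By Step 3 these points are non-resonant, so each is within $2\kappa$ of a point of $T\cap B(v_\Pi,10a_\Pi)$. Therefore
$$7a_\Pi\le4\kappa\,|T\cap B(v_\Pi,10a_\Pi)|,$$
and $\sum_\Pi a_\Pi\le\kappa|T|$. The closed discs of radius $2\kappa$ about the points of $T$ and of radius $a_\Pi$ about the $v_\Pi$ cover $\gamma$. Hence
$$\delta\le4\kappa|T|+2\sum_\Pi a_\Pi\le6\kappa|T|.\tag{12}$$

*Step 5: leaving a non-resonant point costs $c\kappa^2$.* For $v\in T$, follow $\gamma$ from $v$, in a suitable direction, until it first reaches distance $\kappa$. Call this arc $\gamma_v$. By Lemma 1, every leg costs at least $c/U$ per unit length. If $\gamma_v$ is longer than $\eta$, its price is thus at least $c\eta/U\ge\kappa^2$.

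Assume that its length is at most $\eta$, and let $E$ be the length of its non-cheap part. It suffices to prove $E\ge c\kappa$, since the price is at least $\eta\kappa E$. This is clear if $\gamma_v$ uses no cheap leg. Otherwise, as $v$ is non-resonant, the vectors of its cheap legs are all parallel to one vector $\Delta$.

Let $t$ be the unit vector proportional to $(\Delta_ie^{-v_i})_{i\le3}$, and put
$$\bar t=\sum_{i\le3}\rho_it_i,\qquad\lambda(\xi)=\rho_1t_1\xi_1+\rho_2t_2\xi_2,\qquad f=(t_1-t_3,\ t_2-t_3).$$
If $v+\xi$ lies on the cheap part of $\gamma_v$, then (11) gives $|\sum_i\rho_it_ie^{-\xi_i}|\le C\eta\kappa$. Since $|\xi|\le\kappa=o(1)$,
$$|\lambda(\xi)-\bar t|\le C\eta\kappa.\tag{13}$$
In particular, $|\bar t|\le C\kappa$, and so
$$\lambda(f)=\sum_{i\le3}\rho_it_i^2-t_3\bar t\ge c.$$
Let $\lambda'$ be a linear form of norm $1$ that vanishes at $f$. The last inequality implies $|f|\ge c$ and
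$$|\xi|\le C\big(|\lambda(\xi)|+|\lambda'(\xi)|\big)\qquad(\xi\in\mathbb R^2).\tag{14}$$

For a cheap leg of $\gamma_v$, we have $|\zeta|=O(\kappa)$ and $|x(y)-v|=O(\kappa)$. Hence $\zeta=\pm|\zeta|(t+O(\kappa))$, and the displacement along the leg is $\pm|\zeta|(f+O(\kappa))$. So $\lambda'$ changes by at most $E+C\kappa\eta$ along $\gamma_v$.

By (13), $\lambda$ changes by at most $C\eta\kappa$ between the first and last cheap points of $\gamma_v$. Before the first and after the last, it changes by at most $CE$. Applying (14) to the total displacement gives $\kappa\le CE+C\eta\kappa$. For a small constant $\eta$, we get $E\ge c\kappa$.

Apart from their endpoints, the arcs $\gamma_v$ lie in disjoint discs. By (12), their total price is at least $c\kappa^2|T|\ge c\kappa\delta$. □

**Lemma 10** *If $u,v\in R_0$ and $\delta=|u-v|\ge U^{-2/3}$, then $m(u,v)\ge cU^{-3/4}\max(\delta^{5/4},\delta^3)$.*

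**Proof** For $\delta\le8$, apply Lemma 9 with radius $\min(\delta,1)$. For $\delta>8$, choose points of the route at distances $0,2,\dots,2\lfloor\delta/2\rfloor$ from $u$. They have norm at most $5L$, and the open unit discs about them are disjoint. At most $\delta/8+1$ of them have norm less than $\delta/8$. Each of the others contributes at least $c\delta^2U^{-3/4}$ by Lemma 9, and there are at least $\delta/4$ of these. □

Algorithm 2 maintains the invariant
$$x(y)\in R\qquad\text{and}\qquad G>\omega\ \text{ on }\partial R.\tag{15}$$

**Lemma 11** *If $0\le\theta\le1$, each change of pivot in Step 2(b) or Step 3 lowers its height and preserves (15).*

**Proof** The new pivot $z$ is the answer at a point $u\in R$ with $G(u)\le0$. Put $\xi=x(z)-u$. For $0\le t\le1$, convexity gives $g(u+t\xi)\le g(u)-tD(\xi)$. Hence
$$G(u+t\xi)\le G(u)+t\big(\beta|\xi|-D(\xi)\big)\le\omega .$$
The segment from $u$ to $x(z)$ thus avoids $\partial R$, so $x(z)\in R$.

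Next, we have
$$\Phi(z)+\theta\,m(x(y),x(z))-\Phi(y)\le0.\tag{16}$$
In Step 3, this follows from the definition of $m$, since $z$ beats $y$. In Step 2(b), the left-hand side is at most $G(u)+\beta|\xi|-D(\xi)<0$. In both cases $\Phi(z)<\Phi(y)$. By (16) and the triangle inequality, replacing $y$ by $z$ does not decrease $G$ anywhere. □

**Theorem 12** *For $k=3$, Algorithm 2 returns a $\rho$-NF solution after $O(U^{3/8})$ calls.*

**Proof** The side $\ell$ is multiplied by $2/3$ every two rounds. We can thus fix $c_2$ so that the increments $\tau(\ell)$ sum to at most $1$. Since $\ell\ge U^{-9/16}$ in Step 2, Lemma 10 lets us fix $c_1$ so that
$$\tau(\ell)\,m(u,v)\ge3h(\ell)^2\qquad\text{for }u,v\in R_0,\ |u-v|\ge\ell/6 .$$
Moreover, $h=h(\ell)\ge c_1U^{-237/320}$, so $\beta=o(h)$ and $\omega=o(h^2)$.

Invariant (15) holds initially by (9). By Lemma 11, Step 2(b) terminates and preserves it. After that step, Lemma 2 gives $G\ge-\omega-2h^2-\beta h$ on both segments. The segment chosen in Step 2(c) is at distance at least $\ell/6$ from $x(y)$. After $\theta$ is increased, we therefore have $G\ge h^2-\omega-\beta h>\omega$ on it. On the old boundary, $G$ does not decrease. So (15) is preserved.

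A round uses $O(1+U^{3/8}\min(\ell^{7/20},\ell^{-1/4}))$ calls, and there are $O(\log U)$ rounds. Summing two geometric series shows that Step 2 uses $O(U^{3/8})$ calls.

Let $y^0,y^1,\dots$ be the pivots in Step 3. By Lemma 11, their positions stay in $R$, whose diameter is at most $\delta=2U^{-9/16}$. For $i\ge1$,
$$\Phi(y^i)\le\Phi(y^1)\le g(x(y^0))\le\Phi(y^i)+\delta^2/2 .$$
Put $p=y^1$. These bounds on positions and heights, together with (2), show that all $y^i$ with $i\ge1$ lie in the convex set
$$\Big\{z:\ |z_j/p_j-1|\le C\delta\ \ (j\le3),\quad\Big|\sum_j\rho_jz_j/p_j-1\Big|\le C\delta^2\Big\}.$$
Its volume is $O(U^3\delta^4)=O(U^{3/4})$.

The points $y^i$ are distinct vertices of $\Gamma$, so they are in convex position. If their hull is three-dimensional, Theorem A bounds their number by $O(U^{3/8})$. If it is two-dimensional, some coordinate projection maps it injectively onto a lattice polygon of area $O(U^2\delta^2)$, and Theorem A gives $O(U^{7/24})$. Otherwise there are at most two points. Hence Step 3 stops after $O(U^{3/8})$ calls, and it stops only at a $\rho$-NF solution. □

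## 5 | LOWER BOUND FOR FINDING ONE $\rho$-NF SOLUTION

We keep $k=3$ and use the notation of Section 3.2, so that $\varepsilon=U^{-3/4}$. Put $n=\lfloor U^{3/8}\rfloor$ and $b=1/n$. Then $b^2\asymp\varepsilon$ and $\max\sigma=o(b)$.

The hard instance contains a path chosen in response to the calls. We therefore need a grid on which every monotone path can be rounded with a small loss of height.

**Lemma 13** *There are columns $x_1=a_i$ and rows $x_2=a_i'$, with $a_i,a_i'\in[(i-1)b,ib)$ for $i=1,\dots,n$, with the following property. Every curve $\gamma\subseteq\Omega$ that follows these lines and is monotone in both coordinates satisfies $\int_\gamma\sigma\le C\varepsilon$.*

**Proof** Put $q_0=U^{1/4}$. Let $\psi=\alpha_1$ for columns and $\psi=\alpha_2$ for rows, and define
$$W(a)=\int_\varepsilon^\infty\sum_{q_0<q<Q_s}\mathbf 1\big[\|q\psi(a)\|<\delta_s\big]\,\delta_s\,(b+1/q)\,ds .$$
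By (6), the mean of $W$ over an interval of length $b$ is at most
$$\frac Cb\int_\varepsilon^\infty\delta_s^2\Big(b^2Q_s+\frac1{q_0}\Big)ds\le C\Big(\frac b{U^3\varepsilon^3}+\frac1{bq_0U^2\varepsilon}\Big)\le Cb\varepsilon .$$

Distinct fractions with denominators at most $q_0$ are at least $U^{-1/2}=o(b)$ apart. So, for a small $c$ and at least half of the points $a$ of the interval, $\psi(a)$ is at distance at least $cU^{-1/2}$ from all these fractions. By Markov's inequality, each interval contains a point $a$ with
$$W(a)\le Cb\varepsilon,\qquad\|q\psi(a)\|\ge cqU^{-1/2}\quad(1\le q\le q_0).\tag{17}$$
We place the lines at such points. A monotone curve has length at most $2$, so
$$\int_\gamma\sigma\le2\varepsilon+\sum_{q\ge1}\int_\varepsilon^\infty\operatorname{length}\{x\in\gamma:\sigma_q(x)>s\}\,ds .$$

Split $\gamma$ into $O(n)$ straight pieces of length at most $b$. By (6) and (7), a piece on the line with coordinate $a$ contributes at most $CW(a)$ to the terms with $q>q_0$. These terms thus total $O(nb\varepsilon)=O(\varepsilon)$.

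For $q\le q_0$, (17) gives $\sigma_q\le C\varepsilon q_0/q$ on all the lines. The horizontal pieces of $\gamma$ have non-overlapping projections on the first axis, and the vertical pieces on the second. By (6) and (7), the length in the integral is therefore at most $C\delta_s$. These terms total at most
$$\frac CU\sum_{q\le q_0}\log\frac{Cq_0}q=O\Big(\frac{q_0}U\Big)=O(\varepsilon).\qquad\square$$

**Theorem 14** *For every fixed $k\ge3$ and $\rho$, every deterministic algorithm that finds a $\rho$-NF solution makes $\Omega(U^{3/8})$ calls in the worst case.*

**Proof** It suffices to treat $k=3$. For larger $k$, set the other objectives equal to $1$ and renormalize $\rho_1,\rho_2,\rho_3$.

Write $(i,j)$ for the crossing of column $i$ and row $j$. The *comb* consists of column $1$ between rows $1$ and $n$, together with all rows between columns $1$ and $n$. Give each point of the comb the height $\varphi_0+30\int\sigma$, where the integral is taken along the comb from that point to $(1,1)$.

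A *track* is a path in the grid that starts at $(1,1)$ and moves only up or to the right. We call its end the *head*. Give each point of the track the height $\varphi_0-30\int\sigma$, where the integral is taken along the track from $(1,1)$.

The instance associated with a track consists of the roundings of all these pairs, from both the comb and the track. A position may occur with two heights. By Lemma 13, all heights are $\varphi_0+O(b^2)$.

From any pair we can travel to the head, first along the comb if necessary and then along the track. On the way, the height decreases at rate $30\sigma$. By Lemma 5, the rounding of a pair at position $x$ is beaten unless the remaining length is less than $\sigma(x)$. Thus every $\rho$-NF solution has its position within $2\max\sigma<b$ of the head.

Let $x\in[30b,1-30b]^2$ be a point of the track. Each point $x\pm20be_i$ is within $b$ of the comb. Apply Lemma 6 with $20b$ in place of $b$. It gives a constant $K\ge1$, independent of the track, such that the rounding of this track point can be the answer at $u$ only if $|u-x|\le Kb$.

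We now describe the adversary. A call at $u$ *blocks* every row and column within distance $Kb$ of $u$. It blocks at most $2K+2$ of each. Start with any track whose head is $(31,31)$. We keep the head at the crossing of the first unblocked column and the first unblocked row among those with index at least $31$.

When a call arrives, determine the new column and row. Extend the track upward along the old column to the new row, and then along that row to the new column. Answer the call from the resulting instance. Neither of the two lines used was blocked by an earlier call. As long as the indices are at most $n-30$, no added solution can therefore be the answer to an earlier call, and all earlier answers remain correct.

Suppose the algorithm stops after $T$ calls, where $(T+1)(2K+2)\le n-61$. Treat the position of its output as one more call. The indices stay at most $n-30$, and the final instance is consistent with all answers. Its head is at distance more than $b$ from the position of the output. The output is thus not a $\rho$-NF solution of this instance. Hence a correct algorithm makes $\Omega(n)$ calls on some instance. □

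## 6 | CONCLUSION

We have extended the computation of extreme $\rho$-NF solutions in [14] to any fixed number $k$ of objectives. For fixed $\rho$ and values in $\{1,\dots,U\}$, it takes $\Theta(U^{k(k-1)/(k+1)})$ weighted sums in the worst case. For three objectives, the deterministic cost of finding an arbitrary $\rho$-NF solution is $\Theta(U^{3/8})$, the fourth root of the cost of an extreme one.

For an arbitrary $\rho$-NF solution, our bounds do not match when $k\ge4$, and we have not determined the randomized complexity. Our lower bounds also concern only algorithms that access the instance through weighted sums. Particular problems, such as shortest paths, may admit faster methods.

## APPENDIX

### Appendix 1: Classical results used in the proofs

**Theorem A** (Andrews [1] for vertices, Bárány and Larman [2] for all faces) *Let $n\ge2$. A polytope in $\mathbb R^n$ with integer vertices and volume $V>0$ has at most $C_nV^{(n-1)/(n+1)}$ faces of each dimension, where $C_n$ depends only on $n$.*

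**Theorem B** (Khinchin's flatness theorem, see [8]) *If a convex body $P\subset\mathbb R^n$ contains no integer point, then some $a\in\mathbb Z^n\setminus\{0\}$ satisfies*
$$\max_{p\in P}a\cdot p-\min_{p\in P}a\cdot p\le C_n,$$
*where $C_n$ depends only on $n$.*

**Theorem C** (Hardy–Littlewood maximal inequality) *Let $f\ge0$ be integrable on $[0,1]$ and let $\lambda>0$. The set of $x$ such that $\int_x^tf>\lambda(t-x)$ for some $t\in(x,1]$ has measure at most $\frac2\lambda\int_0^1f$.*
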